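\documentclass[oneside,reqno,11pt,a4paper]{amsart}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,booktabs,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Div}{div}
\newcommand{\br}{\bar r}
\newcommand{\nn}{\mathbf n}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}

\title[The leading constant in the BDDC condition number]{The leading constant in the BDDC condition number for linearly consistent hybrid methods on nearly polytopal subdomains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Badia, Droniou, Manyer and Tushar (arXiv:2506.11956) bounded the condition number $\kappa$ of the Balancing Domain Decomposition by Constraints (BDDC) preconditioner for polytopal hybrid methods by an unspecified multiple of $L^2$, where $L=1+\ln(H/h)$. We sharpen this bound to an asymptotic equality. With face means as coarse degrees of freedom, we prove that $\kappa=4\mu L^2/\pi^2+O(L)$ in two and three dimensions. The number $\mu$ is computed from small matrices that involve only the angles, diffusion coefficients and weights at the subdomain junctions. The result holds for cellwise stable, linearly consistent schemes of fixed degree on regular quasi-uniform polytopal meshes, and for subdomains that are shape-regular Lipschitz polytopes up to a deformation at the mesh scale. The remainder is uniform in the number of subdomains and, for suitably scaled weights, in subdomainwise constant coefficients. For a constant coefficient and arithmetic weights, the leading constant is $16/\pi^4$ on Cartesian partitions with an interior junction. In three dimensions, no fixed number of additional constraints per coarse face lowers the leading constant.
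\end{abstract}

\maketitle

\section{Introduction}

Hybrid discretisations attach polynomial unknowns to the cells and faces of a mesh and then eliminate the cell unknowns locally. They need no conforming shape functions, so they can be used on general polytopal meshes. Two widely used families are the Hybrid High-Order (HHO) methods \cite{DD} and the Hybridizable Discontinuous Galerkin (HDG) methods \cite{CGL,DS}.

Balancing Domain Decomposition by Constraints (BDDC) \cite{Doh} and its dual counterpart FETI-DP \cite{FETI} are standard parallel preconditioners for the resulting systems. For conforming finite elements, their condition number is at most $C(1+\ln(H/h))^2$, where $H$ and $h$ are the sizes of the subdomains and of the cells \cite{MD,TW}. This bound was transferred to HDG on standard meshes in \cite{TuW}, by the comparison with conforming elements introduced in \cite{CMW}. Badia, Droniou, Manyer and Tushar \cite{BDMT} proved it on quasi-uniform polytopal meshes, using the discrete trace theory of \cite{BDT}. Their constant $C$ is not identified. It may depend on the polynomial degree, the cell shapes, the scheme and the subdomains.

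A bound of this form cannot be used to compare two schemes or two partitions. Brenner and Sung \cite{BS} and Brenner and He \cite{BH} proved lower bounds of matching order for related substructuring methods with conforming elements, again with unspecified constants. Brown, He and MacLachlan \cite{BHM} estimated the BDDC constant numerically, by local Fourier analysis on uniform grids. Chaudet-Dumas and Gander \cite{CG} analysed the singular behaviour of the Neumann--Neumann iteration at a cross point of four squares. We know of no asymptotic formula for the BDDC condition number, even for conforming elements.

In this work we prove such a formula. Set $L\doteq1+\ln(H/h)$. When the coarse degrees of freedom are the face means, Theorem~\ref{thm:main} states that, in two and three dimensions,
\begin{equation}\label{eq:intro}
\Big|\kappa-\frac{4\mu}{\pi^2}L^2\Big|\le CL .
\end{equation}
The number $\mu$ is given explicitly by \eqref{eq:mu}. It depends only on the angles, coefficients and weights around the subdomain vertices (in two dimensions) or edges (in three dimensions). The degree, the cell shapes and the stabilisation affect only the remainder. The constant $C$ is independent of the number of subdomains and, for suitably scaled weights, of the subdomainwise constant coefficient. In three dimensions, \eqref{eq:intro} persists when a fixed number of arbitrary constraints is added on each coarse face. We also deduce the smallest possible contribution of an interior junction for a constant coefficient, and a sharp bound on the leading constant that is valid for all coefficient jumps.

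An exact constant requires more precise hypotheses than an order of growth. We keep the mesh assumption of \cite{BDMT}, but we ask the scheme to be stable on each cell and exact for affine functions. We also ask the subdomains to be shape-regular Lipschitz polytopes up to a deformation at scale $h$, so that their angles are defined. The constant $C$ depends on the degree and is not computed. For moderate $H/h$, the remainder need not be small compared with the leading term.

The face truncation estimate of \cite{BDMT} is replaced here by a discrete Hardy inequality with an explicit leading constant. Its proof uses the classical completion of a square by a solution of a Riccati equation. This device, together with test functions that are sines of $\ln r$, was applied in \cite{DFIMPZ} to finite element approximations of the Hardy constant. We also use the face cut-off functions of substructuring theory \cite[Section 4.6]{TW}, and a conforming reconstruction by averaging and bubble correction, as in \cite{EZ}.

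Section~\ref{sec:prelim} contains the assumptions and two local lemmas. The Hardy inequality is proved in Section~\ref{sec:hardy}. Section~\ref{sec:bddc} defines the preconditioner, and states and proves the main result. In Section~\ref{sec:appl} we check the assumptions for HHO and HDG methods and evaluate the leading constant.

\subsection{Preliminaries}\label{sec:prelim}
Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz polytope. It carries a polytopal mesh with cells $t$, faces $f$ and largest cell diameter $h$. We write $\|\cdot\|_X$ for the $L^2(X)$-norm.

\begin{assumption}[Mesh]\label{as:mesh}
The mesh is quasi-uniform and regular in the sense of \cite[Definition 1.9]{DD}. In particular, it has a matching shape-regular simplicial submesh whose elements have diameter comparable to $h$.
\end{assumption}

Fix $k\ge0$. Let $U(t)$ be the space of functions on $\partial t$ that are polynomials of degree at most $k$ on each face, and let $\Pi_h$ be the facewise $L^2$-projection onto these polynomials. We work after static condensation. A scheme is then a family of symmetric bilinear forms $a_t$ on the spaces $U(t)$, and we set $|v|_t^2\doteq a_t(v,v)$.

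\begin{assumption}[Stability and linear consistency]\label{as:scheme}
For every cell $t$ and every $v\in U(t)$, with constants independent of $t$ and $h$,
\begin{align}
|v|_t^2&\simeq h^{-1}\min_{c\in\mathbb R}\|v-c\|_{\partial t}^2,\label{eq:stab}\\
a_t(\Pi_hp,v)&=\int_{\partial t}v\,\nabla p\cdot\nn\qquad\forall p\in\mathbb P_1(t).\label{eq:cons}
\end{align}
\end{assumption}

Let $\mathcal T_H$ be a partition of $\Omega$ into at least two subdomains, obtained by agglomerating cells.

\begin{assumption}[Subdomains]\label{as:sub}
There are $H\ge h$, $C_0\ge1$ and a homeomorphism $\Phi$ of $\overline\Omega$ such that the sets $T^0\doteq\Phi^{-1}(T)$, $T\in\mathcal T_H$, have the following properties.
\begin{enumerate}[label=(\roman*)]
\item Each $T^0$ is connected and has diameter at most $H$. In every ball of radius $H/C_0$ centred on $\partial T^0$, it is the region on one side of a $C_0$-Lipschitz graph.
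\item The $T^0$ are unions of elements of a conforming simplicial mesh $\mathcal S_H$ of $\Omega$ whose inradii are at least $H/C_0$.
\item $\Phi$ and $\Phi^{-1}$ are $C_0$-Lipschitz, and $\Phi(x)=x$ whenever $\dist(x,\bigcup_T\partial T^0)\ge C_0h$.
\end{enumerate}
\end{assumption}

The choice $\Phi=\mathrm{Id}$ gives polytopal subdomains. Other choices allow interfaces that are jagged at scale $h$. The \emph{facets} and \emph{ridges} of $T^0$ are the simplices of $\mathcal S_H$ of dimension $d-1$ and $d-2$ that lie in $\partial T^0$. Thus a ridge is a vertex if $d=2$ and an edge if $d=3$.

From now on, $C$ and the constants in $\lesssim$, $\simeq$ and $O(\cdot)$ depend only on $d$, $k$ and the constants in these three assumptions. Each subdomain has $O(1)$ facets and ridges, and each ridge belongs to $O(1)$ subdomains.

\emph{We pull all sets and functions back by $\Phi$ without renaming them.} The subdomains then are polytopes. We denote by $\nu$ the pull-back of the surface measure on the faces. It is equivalent to the surface measure, and $\Pi_h$ is an orthogonal projection in $L^2(f,\nu)$ that preserves constants. A cell $t\subset T$ is called an \emph{inner cell} if $\dist(t,\partial T)\ge2C_0h$, and a \emph{layer cell} otherwise.

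Inner cells are not moved by $\Phi$, and we use \eqref{eq:cons} only on them. Every cell has diameter at most $C_0h$ and volume $|t|\simeq h^d$. It satisfies \eqref{eq:stab}, the Poincar\'e--Wirtinger inequality with constant $O(h)$, and the trace inequality $\|g\|_{\partial t}^2\lesssim h^{-1}\|g\|_t^2+h\|\nabla g\|_t^2$. Indeed, these hold on the original mesh \cite[Chapter 1]{DD} and are preserved by bi-Lipschitz maps. Consequently,
\begin{equation}\label{eq:crude}
|v|_t\lesssim h^{-1/2}\|v\|_{\partial t}\quad\forall v\in U(t),\qquad
|\Pi_hg|_t\lesssim\|\nabla g\|_t\quad\forall g\in H^1(t).
\end{equation}

Let $U(T)$ be the space of facewise polynomials on the faces of the cells of $T$ that vanish on the faces contained in $\partial\Omega$. Set $|v|_T^2\doteq\sum_{t\subset T}|v|_t^2$. For $v\in U(T)$, we define a cellwise constant energy density and a cellwise constant gradient by
\[
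(Dv)|_t\doteq|t|^{-1/2}|v|_t,\qquad
(Gv)|_t\doteq\begin{cases}|t|^{-1}\int_{\partial t}v\,\nn&\text{if $t$ is an inner cell},\\0&\text{if $t$ is a layer cell}.\end{cases}
\]
Note that $\|Dv\|_T=|v|_T$. Consistency enters the analysis only through the next lemma, in which the main terms carry the constant one.

\begin{lemma}[Consequences of consistency]\label{lem:cons}
We have $|Gv|\le Dv$ for all $v\in U(T)$. If $t$ is an inner cell and $\phi$ is of class $C^2$ on its convex hull $\hat t$, then
\begin{equation}\label{eq:smooth}
|\Pi_h\phi|_t\le\|\nabla\phi\|_t+Ch|t|^{1/2}\|\nabla^2\phi\|_{L^\infty(\hat t)}.
\end{equation}
\end{lemma}

\begin{proof}
Let $t$ be an inner cell and $p$ be affine. By \eqref{eq:cons}, $a_t(\Pi_hp,v)=|t|\,\nabla p\cdot Gv$ and $|\Pi_hp|_t^2=|t||\nabla p|^2$. The first claim follows by choosing $\nabla p=Gv$ and applying the Cauchy--Schwarz inequality to $a_t$. For the second, let $\nabla p$ be the mean of $\nabla\phi$ on $t$. Then $|\Pi_hp|_t\le\|\nabla\phi\|_t$, and \eqref{eq:crude} bounds $|\Pi_h(\phi-p)|_t$ by the last term of \eqref{eq:smooth}.
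\end{proof}

\begin{lemma}[Conforming reconstruction]\label{lem:rec}
There is a linear map $E_T:U(T)\to H^1(T)$ such that $E_Tv$ vanishes on the faces of $T$ contained in $\partial\Omega$, $\int_f(E_Tv-v)\,d\nu=0$ for every face $f$ of a cell of $T$, and
\begin{equation}\label{eq:rec}
\|\nabla E_Tv\|_t^2+h^{-1}\|E_Tv-v\|_{\partial t}^2\lesssim\sum_{t'\subset T,\ \overline{t'}\cap\overline t\ne\emptyset}|v|_{t'}^2\qquad\forall t\subset T.
\end{equation}
In particular, $Gv$ is the mean of $\nabla E_Tv$ on each inner cell.
\end{lemma}

\begin{proof}
We argue on the original mesh and pull the result back. Let $c_t$ be the mean of $v$ on $\partial t$. By \eqref{eq:stab}, $h^{d-2}|c_t-c_{t'}|^2\lesssim|v|_t^2+|v|_{t'}^2$ if $t$ and $t'$ share a face, and $h^{d-2}c_t^2\lesssim|v|_t^2$ if $t$ has a face in $\partial\Omega$.

Define a continuous piecewise affine function $u_0$ on the simplicial submesh of $T$ as follows. Its value at a node $a$ is $0$ if $a$ lies on a face of $T$ contained in $\partial\Omega$. Otherwise it is $c_t$, for one chosen cell $t\subset T$ with $a\in\overline t$. Since $T$ is the bi-Lipschitz image of a Lipschitz domain, the cone that coincides with $T$ near $a$ is connected. The $O(1)$ cells of $T$ around $a$ are therefore connected through faces that contain $a$. Hence $h^{d-2}|u_0(a)-c_t|^2$ is bounded by the right-hand side of \eqref{eq:rec} for all nodes $a\in\overline t$, and $u_0$ satisfies \eqref{eq:rec}.

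For each face $f$, pick a facet of the submesh inside $f$. Add to $u_0$ the multiple of the bubble function of this facet that corrects the mean on $f$. The bubble vanishes on all other faces, and its amplitude is $O(h^{(1-d)/2}\|v-u_0\|_f)$. So \eqref{eq:rec} and the boundary condition are preserved. The last claim follows from the divergence theorem, because the faces of inner cells are flat.
\end{proof}

\section{A sharp Hardy inequality for hybrid functions}\label{sec:hardy}

In this section $T$ is a fixed subdomain. The assumptions and the condition number are invariant under dilations, so we take $H=1$ in all proofs and in the statements of this section and of Section~\ref{sec:ext}.

Let $r(x)$ be the distance from $x\in T$ to the ridges of $T$. If $d=3$, let $\rho(x)$ be its distance to the vertices of $\mathcal S_H$ on $\partial T$; if $d=2$, let $\rho=1$. Then $r\le\rho\le1$. We set
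\[
\br\doteq\max(r,h),\qquad\eta\doteq\frac{\br}{\max(\rho,h)},\qquad\text{so that}\quad r\le\frac r\rho\le\eta\le1.
\]
The functions $\br$ and $\eta$ vary by a bounded factor over distances $O(h)$.

Around a ridge $e$ we use cylindrical coordinates $(r,\theta,z)$, with $0<z<|e|$. If $d=2$, the variable $z$ and all integrals in $z$ are omitted. For a small $\delta>0$, let $R_e(z)\doteq\delta\min(z,|e|-z)$ if $d=3$ and $R_e\doteq\delta$ if $d=2$. Define
\[
Z_e(s)\doteq\{r<sR_e(z)\},\qquad S_e\doteq T\cap Z_e(1),\qquad S_e'\doteq T\cap Z_e(\tfrac12),\qquad S_e^h\doteq S_e'\cap\{r>h\}.
\]
We fix $\delta\simeq1$, the same for all subdomains, so that the following properties hold.
\begin{enumerate}[label=(G\arabic*)]
\item\label{G1} The sets $S_e$ are pairwise disjoint, and $S_e=Z_e(1)\cap\{\theta\in I_e\}$ for an interval $I_e$ of length $\omega_e\gtrsim1$. Each of the two sides of this wedge lies in a facet of $T$. On $S_e$, the two meanings of $r$ agree, $\rho\simeq R_e$, and the nearest point of $\partial T$ lies on one of the half-planes $\theta\in\partial I_e$.
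\item\label{G2} We have $r\simeq\rho$ on $T\setminus\bigcup_eS_e'$.
\item\label{G3} If $d=3$ and $a\in\partial T$ is a vertex, then $T\cap B(a,\delta)$ is a cone. On it, $\rho=|x-a|$ and $r/\rho$ is constant along rays.
\item\label{G4} If $\sigma\ne\sigma'$ are facets of $T$, then $\dist(x,\sigma)+\dist(x,\sigma')\gtrsim r(x)$ on $T$.
\end{enumerate}
These are elementary consequences of Assumption~\ref{as:sub}. Two points of $\overline T$ are joined in $\overline T$ by a path of length comparable to their distance, and the nodal basis functions of $\mathcal S_H$ are uniformly Lipschitz along such paths. This reduces each property to the shape-regular simplices around one vertex or ridge. The set $I_e$ is a single interval because $T$ is Lipschitz.

Let $\Gamma\subset\partial T$ be a union of mesh faces that contains a facet of $T$. We also introduce an energy that gives little weight to the neighbourhood of the ridges:
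\[
b_T(v)\doteq\|\eta^{1/2}Dv\|_T\le|v|_T .
\]

\begin{theorem}[Discrete Hardy inequality]\label{thm:hardy}
Under Assumptions~\ref{as:mesh}--\ref{as:sub}, there is $M\simeq1$ with the following property. Let $v\in U(T)$, let $c$ be its $\nu$-mean on $\Gamma$, and set $u\doteq E_Tv-c$. Then
\begin{equation}\label{eq:low}
\|u\|_T+\|u\|_{L^1(\partial T)}\lesssim b_T(v),\qquad\|u\|_{H^1(T)}\lesssim|v|_T,
\end{equation}
and, with $\gamma\doteq\pi/(2(L+M))$,
\begin{equation}\label{eq:hardy}
\gamma^2\sum_e\Big\|\frac ur\Big\|_{S_e^h}^2+\frac14\,b_T(v)^2\le\Big(1+\frac CL\Big)|v|_T^2 .
\end{equation}
\end{theorem}

The term $b_T(v)^2$ in \eqref{eq:hardy} will control the differences between the constants $c$ of neighbouring subdomains. This is what gives the remainder $O(L)$ in \eqref{eq:intro}.

\subsection{Notations}
Let $\chi_e$ be the continuous function on $T$ that equals $1$ on $S_e'$, $2-2r/R_e$ on $S_e\setminus S_e'$, and $0$ elsewhere. By \ref{G1}, $|\nabla\chi_e|\lesssim1/\rho\le1/r$. The consistency errors will be measured by the weight
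\[
\eps\doteq1\ \text{ on layer cells},\qquad\eps\doteq h/\br\ \text{ on inner cells}.
\]
Layer cells lie within distance $3C_0h$ of $\partial T$. By \ref{G1}, for fixed $(r,z)$ they cover a set of angles of measure $O(h/\br)$. Therefore
\begin{equation}\label{eq:eps}
\int_{I_e}\eps(r,\theta,z)\,d\theta\lesssim\frac h{\br}\qquad\text{for }r<R_e(z).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:hardy}}
We use four weighted inequalities, which are stated and proved in Proposition~\ref{prop:w} below. Since $\eta$ varies by a bounded factor over neighbouring cells, \eqref{eq:rec} gives $\|\eta^{1/2}\nabla u\|_T\lesssim b_T(v)$ and $\|\nabla u\|_T\lesssim|v|_T$. Moreover, $\int_\Gamma u\,d\nu=0$. Hence \eqref{eq:w4} yields \eqref{eq:low}, and then \eqref{eq:w1} yields
\begin{equation}\label{eq:C1}
\int_T\frac{u^2}{r\rho}\le C_1\,b_T(v)^2 .
\end{equation}

Let $M\ge1$ be a number to be chosen, and set
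\[
\tau\doteq\ln(\br/h)\in[0,L],\qquad\beta\doteq\gamma\tan(\gamma\tau),\qquad X\doteq\sum_e\chi_e\,\frac\beta r\,\mathbf e_r .
\]
Since $\gamma\tau\le\pi/2-\gamma M$, we have $0\le\beta\le\gamma\cot(\gamma M)\le1/M$. Also $\beta=0$ for $r\le h$, and $r\partial_r\beta=\gamma^2+\beta^2$ for $r>h$. The field $X$ is Lipschitz on $T$ and tangent to $\partial T$. On $S_e\cap\{r>h\}$,
\[
\Div X=\chi_e\frac{\gamma^2+\beta^2}{r^2}+\frac\beta r\,\partial_r\chi_e,\qquad|X|^2\le\chi_e\frac{\beta^2}{r^2},\qquad\eta|X|^2\le\frac1{M^2r\rho}.
\]
Thus, with $C_2$ independent of $M$,
\begin{equation}\label{eq:riccati}
\Div X-(1+\eta)|X|^2\ge\frac{\gamma^2}{r^2}\sum_e\mathbf 1_{S_e^h}-\frac{C_2}{Mr\rho}\qquad\text{in }T.
\end{equation}

Set $\mathcal R\doteq\int_TuX\cdot(\nabla u-Gv)$. We integrate by parts, and then use $|Gv|\le Dv$, Young's inequality and $(1+\eta)^{-1}\le1-\eta/2$:
\[
\int_Tu^2\Div X=-2\int_TuX\cdot Gv-2\mathcal R\le\int_T(1+\eta)|X|^2u^2+|v|_T^2-\frac12b_T(v)^2+2|\mathcal R|.
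\]
Choose $M\doteq\max(1,4C_1C_2)$. With \eqref{eq:riccati} and \eqref{eq:C1}, we obtain
\begin{equation}\label{eq:almost}
\gamma^2\sum_e\Big\|\frac ur\Big\|_{S_e^h}^2+\frac14b_T(v)^2\le|v|_T^2+2|\mathcal R|.
\end{equation}

It remains to bound $\mathcal R$. If $\gamma\tau\le\pi/4$, then $\beta\le(4/\pi)\gamma^2\tau$. Otherwise $\beta\le1\le(4\gamma\tau/\pi)^2$. In both cases $\beta\lesssim\gamma^2e^{\tau/4}$. Since $\beta^2\le\beta$, it follows that
\[
\br\,|X|+\br^2|\nabla X|\lesssim\gamma^2(\br/h)^{1/4}\sum_e\mathbf 1_{S_e}.
\]
A layer cell contributes at most $\|uX\|_t\|\nabla u\|_t$ to $|\mathcal R|$. On an inner cell, $\nabla u-Gv$ has zero mean by Lemma~\ref{lem:rec}, so the contribution is $O(h\|\nabla(uX)\|_t\|\nabla u\|_t)$. Summing over the cells, and using $\eps^2\le\eps$, \eqref{eq:w3} and \eqref{eq:low}, we find
\[
|\mathcal R|\lesssim\gamma^2\bigg(\|\nabla u\|_T^2+\sum_e\int_{S_e}\eps^2\Big(\frac\br h\Big)^{1/2}\frac{u^2}{\br^2}\bigg)^{1/2}\|\nabla u\|_T\lesssim\gamma^2L^{1/2}|v|_T^2\lesssim L^{-1}|v|_T^2.
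\]
Inserting this bound in \eqref{eq:almost} proves \eqref{eq:hardy}.\qed

\begin{proposition}[Weighted inequalities]\label{prop:w}
For all $g\in H^1(T)$,
\begin{align}
\int_T\frac{g^2}{r\rho}&\lesssim\|g\|_T^2+\|\eta^{1/2}\nabla g\|_T^2,\label{eq:w1}\\
\|g/\rho\|_T&\lesssim\|g\|_{H^1(T)},\label{eq:w2}\\
\sum_e\int_{S_e}\eps\Big(\frac\br h\Big)^{1/2}\frac{g^2}{\br^2}&\lesssim L\,\|g\|_{H^1(T)}^2,\label{eq:w3}\\
\|g\|_T+\|g\|_{L^1(\partial T)}&\lesssim\|\eta^{1/2}\nabla g\|_T\qquad\text{if }\int_\Gamma g\,d\nu=0.\label{eq:w4}
\end{align}
\end{proposition}

\begin{proof}
\emph{Proof of \eqref{eq:w1} and \eqref{eq:w2}.} The inequality $\int_0^R\phi^2\le4\int_0^Rs^2\phi'^2$ holds when $\phi(R)=0$. After multiplication by a cut-off, it gives for general $\phi$
\begin{equation}\label{eq:1d}
\int_0^R\phi^2\,ds\lesssim\int_{R/2}^R\phi^2\,ds+\int_0^Rs^2\phi'^2\,ds .
\end{equation}
If $d=3$, apply \eqref{eq:1d} with $R=\delta$ along the rays in \ref{G3}. Multiply by $1$ or by $r/\rho$, and integrate over the directions. Since $\rho\simeq1$ outside these cones, we obtain \eqref{eq:w2} and
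\[
\int_T\frac r\rho\,\frac{g^2}{\rho^2}\lesssim\|g\|_T^2+\|\eta^{1/2}\nabla g\|_T^2 .
\]
Both bounds are trivial if $d=2$. By \ref{G2}, the last one controls the part of the integral in \eqref{eq:w1} outside $\bigcup_eS_e'$. In $S_e$, apply \eqref{eq:1d} in the variable $r$ with $R=R_e(z)\simeq\rho$. Dividing by $R$ and integrating in $(\theta,z)$ gives
\[
\int_{S_e}\frac{g^2}{r\rho}\lesssim\int_{S_e\setminus S_e'}\frac{g^2}{r\rho}+\int_{S_e}\frac r\rho|\nabla g|^2,
\]
and \eqref{eq:w1} follows.

\smallskip
\emph{Proof of \eqref{eq:w3}.} For almost every $(r,z)$, we have $\sup_\theta g^2\lesssim\int_{I_e}(g^2+r^2|\nabla g|^2)\,d\theta$. In view of \eqref{eq:eps}, it therefore suffices to bound $\int_{S_e}(h/\br)^{1/2}\br^{-2}g^2$. For fixed $(\theta,z)$, compare $g(r)$ with the values of $g$ on $(R_e/2,R_e)$ by the Cauchy--Schwarz inequality. As $R_e\le1$, this gives
\[
g(r)^2\lesssim\Big(1+\ln\frac1r\Big)P(\theta,z),\qquad P\doteq\int_0^{R_e}\big(|\partial_sg|^2+R_e^{-2}g^2\big)\,s\,ds .
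\]
By \eqref{eq:w2}, $\iint P\,d\theta\,dz\lesssim\|g\|_{H^1(T)}^2$. We conclude by noting that $\int_0^1(h/\br)^{1/2}\br^{-2}(1+\ln\frac1r)\,r\,dr\lesssim L$.

\smallskip
\emph{Proof of \eqref{eq:w4}.} Let $\bar g$ be the mean of $g$ on $T$. The Sobolev--Poincar\'e inequality (recall that $d\le3$), the trace inequality in $W^{1,1}(T)$ and H\"older's inequality give
\[
\|g-\bar g\|_T+\|g-\bar g\|_{L^1(\partial T)}\lesssim\|\nabla g\|_{L^{6/5}(T)}\le\|r^{-1/2}\|_{L^3(T)}\|r^{1/2}\nabla g\|_T\lesssim\|\eta^{1/2}\nabla g\|_T .
\]
The last step uses $r\le\eta$ and the fact that the ridges have codimension two. Since $\nu(\Gamma)\gtrsim1$, the zero mean on $\Gamma$ implies $|\bar g|\lesssim\|g-\bar g\|_{L^1(\partial T)}$. This proves \eqref{eq:w4}.
\end{proof}

\section{BDDC preconditioner}\label{sec:bddc}

\subsection{Functional setting and the condition number asymptotics}
The model problem is the diffusion equation with homogeneous Dirichlet conditions, and with a coefficient equal to a constant $\alpha_T>0$ on each subdomain $T$. A \emph{coarse face} $F$ is the non-empty union of the mesh faces shared by two subdomains $T$ and $T'$. It carries a set $\Lambda_F$ of linear functionals, which we always assume to contain the mean value. After the pull-back by $\Phi$, this is the $\nu$-mean.

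The sub-assembled space and its energy are
\[
U\doteq\prod_{T\in\mathcal T_H}U(T),\qquad\|v\|^2\doteq\sum_{T\in\mathcal T_H}\alpha_T|v_T|_T^2 .
\]
We use three subspaces $U_0\subset\wh U\subset\wt U$ of $U$, defined by conditions on every coarse face $F$:
\begin{itemize}
\item $v\in\wt U$ if $\lambda(v_T|_F)=\lambda(v_{T'}|_F)$ for all $\lambda\in\Lambda_F$;
\item $v\in\wh U$ if $v_T=v_{T'}$ on $F$;
\item $v\in U_0$ if $v_T=v_{T'}=0$ on $F$.
\end{itemize}
By the mean value constraints and the boundary condition, $\|\cdot\|$ is a norm on $\wt U$. Let $\wt{\mathcal A}$, $\wh{\mathcal A}$ and $\mathcal A_0$ be the operators that the energy induces on these three spaces.

\begin{assumption}[Weights]\label{as:w}
Each coarse face $F$, shared by $T$ and $T'$, carries two numbers $w_{TF},w_{T'F}\ge0$ such that
\[
w_{TF}+w_{T'F}=1,\qquad\alpha_Tw_{T'F}^2\le C_0\alpha_{T'},\qquad\alpha_{T'}w_{TF}^2\le C_0\alpha_T.
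\]
\end{assumption}

This holds for $w_{TF}=\alpha_T/(\alpha_T+\alpha_{T'})$, and for all convex weights if $\alpha$ is constant. It implies
\begin{equation}\label{eq:wmin}
\alpha_Tw_{T'F}^2\lesssim\min(\alpha_T,\alpha_{T'}).
\end{equation}
For $v\in\wt U$, let $\mathcal Qv$ be the function of least energy in $\wh U$ that equals $w_{TF}v_T+w_{T'F}v_{T'}$ on each coarse face. The BDDC preconditioner and its condition number are
\[
\wh{\mathcal B}\doteq\mathcal Q\wt{\mathcal A}^{-1}\mathcal Q^\top+\mathcal A_0^{-1},\qquad\kappa\doteq\frac{\lambda_{\max}(\wh{\mathcal B}\wh{\mathcal A})}{\lambda_{\min}(\wh{\mathcal B}\wh{\mathcal A})}.
\]
For weights $1/2$, this is the preconditioner of \cite{BDMT}. There the cell unknowns are kept in $U_0$, which only adds eigenvalues equal to one.

We now define the leading constant. Let $T_1,\dots,T_n$ be the subdomains around a ridge $e$, in the order of increasing $\theta$. Let $\omega_i$ be the angle of $T_i$ at $e$, and $\alpha_i\doteq\alpha_{T_i}$. Denote by $\sigma_i$ the side between the wedges of $T_i$ and $T_{i+1}$, and by $F_i$ the coarse face that contains it. For $m\in\mathbb R^n$, set
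\[
\wh m_i\doteq w_{T_iF_i}m_i+w_{T_{i+1}F_i}m_{i+1}.
\]
If $e\not\subset\partial\Omega$, we call $e$ \emph{interior}. The indices are then taken modulo $n$, and $V_e\doteq\mathbb R^n$. If $e\subset\partial\Omega$, the outer sides $\sigma_0$ and $\sigma_n$ lie in $\partial\Omega$. We then set $\wh m_0=\wh m_n=0$ and $V_e\doteq\{m:m_1=m_n=0\}$. Define
\begin{equation}\label{eq:mu}
\mu_e\doteq\max_{m\in V_e\setminus\{0\}}\frac{\sum_{i=1}^n\alpha_i\omega_i^{-1}(\wh m_i-\wh m_{i-1})^2}{\sum_{i=1}^n\alpha_i\omega_im_i^2},\qquad\mu\doteq\max_e\mu_e,
\end{equation}
with $\mu_e\doteq0$ if $V_e=\{0\}$. We have $\mu_e=0$ whenever $n\le2$, so only the ridges with $n\ge3$ matter. We call them \emph{junctions}. By \eqref{eq:wmin},
\begin{equation}\label{eq:mhat}
\sum_i\alpha_i(\wh m_i^2+\wh m_{i-1}^2)\lesssim\sum_i\alpha_im_i^2,\qquad\text{and hence}\quad\mu\lesssim1 .
\end{equation}

\begin{theorem}[Condition number asymptotics]\label{thm:main}
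Let $d\in\{2,3\}$, let Assumptions~\ref{as:mesh}--\ref{as:sub} and~\ref{as:w} hold, and suppose that every $\Lambda_F$ contains the mean value. Set $L=1+\ln(H/h)$.
\begin{enumerate}[label=(\roman*)]
\item We have $\displaystyle\kappa\le\frac{4\mu}{\pi^2}L^2+CL$.
\item If every $\Lambda_F$ consists of the mean value alone, then
\[
\Big|\kappa-\frac{4\mu}{\pi^2}L^2\Big|\le CL .
\]
\item If $d=3$ and every $\Lambda_F$ has at most $N$ elements, which are otherwise arbitrary, then
\[
\kappa\ge\frac{4\mu}{\pi^2}\max(L-\ln N,0)^2-CL .
\]
\end{enumerate}
The constant $C$ depends only on $d$, $k$ and the constants in the assumptions. In particular, it is independent of $h$, $H$, $N$, the coefficients and the number of subdomains.
\end{theorem}

\begin{proof}See Section~\ref{sec:proof}.\end{proof}

\begin{remark}[Order of the remainder]
The assumptions determine $H$ only up to a bounded factor. Replacing $H$ by $2H$ changes the leading term by an amount comparable to $\mu L$. The order of the remainder can therefore not be improved in this generality.
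\end{remark}

\subsection{Extension of face data}\label{sec:ext}
Estimating each coarse face separately would lose the leading constant. We therefore extend the data on all coarse faces of a subdomain $T$ at once.

Let a function $g_F\in H^1(T)$ be given for each coarse face $F$ of $T$. For a ridge $e$ of $T$, write $I_e=(\theta_-,\theta_+)$. Set $g_\pm\doteq g_F$ if the side $\theta=\theta_\pm$ lies in $F$, and $g_\pm\doteq0$ if it lies in $\partial\Omega$. Define
\[
\mathcal J_T^2\doteq\sum_e\Big\|\frac{g_+-g_-}{\omega_er}\Big\|_{S_e^h}^2,\qquad\Xi_T^2\doteq\sum_F\|g_F\|_{H^1(T)}^2 .
\]

\begin{proposition}[Simultaneous extension]\label{prop:ext}
There is $y\in U(T)$ such that $y=\Pi_hg_F$ on every coarse face $F$ of $T$, and
\[
|y|_T\le\big(\mathcal J_T^2+CL\,\Xi_T^2\big)^{1/2}+C\,\Xi_T .
\]
\end{proposition}

\begin{proof}
Let $F^c$ be the union of the facets of $T$ that are not in $F$. Set
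\[
\vartheta_F^0\doteq\frac{\dist(\cdot,F^c)}{\dist(\cdot,F)+\dist(\cdot,F^c)},
\]
with $\vartheta_F^0\doteq1$ if $F^c$ is empty. By \ref{G4}, $|\nabla\vartheta_F^0|\lesssim1/r$. On $S_e$, let $\vartheta_F^e$ be the affine function of $\theta$ that equals $1$ on a side contained in $F$ and $0$ on any other side. Put
\[
\vartheta_F\doteq\vartheta_F^0+\sum_e\chi_e(\vartheta_F^e-\vartheta_F^0),\qquad y\doteq\Pi_h\sum_F\vartheta_Fg_F .
\]
Then $0\le\vartheta_F\le1$ and $|\nabla\vartheta_F|\lesssim1/r$. Away from the ridges, $\vartheta_F=1$ on $F$ and $\vartheta_F=0$ on $F^c$. So $y$ has the required boundary values.

Every cell satisfies
\begin{equation}\label{eq:anycell}
|y|_t\lesssim\sum_F\big(\|g_F/\br\|_t+\|\nabla g_F\|_t\big).
\end{equation}
If $r\ge h$ on $t$, this follows from the second bound in \eqref{eq:crude}. Otherwise $\br\simeq h$ on $t$, and it follows from the first bound and the trace inequality. We use \eqref{eq:anycell} in two cases. If $t$ is contained in no $S_e'$, then $\br\gtrsim\rho$ on $t$ by \ref{G2}. If $t\subset S_e'$ is a layer cell, then $\eps=1$ on $t$.

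In the remaining case, $t$ is an inner cell in some $S_e'$, and thus in $S_e^h$. Let $j\doteq g_+-g_-$, let $j_t$ be its mean on $t$, and let $\lambda\doteq(\theta-\theta_-)/\omega_e$. On $t$,
\[
\sum_F\vartheta_Fg_F=j_t\lambda+\big(g_-+(j-j_t)\lambda\big).
\]
By the Poincar\'e--Wirtinger inequality, the gradient of the term in parentheses has norm $O(\|\nabla g_+\|_t+\|\nabla g_-\|_t)$. For the first term we use \eqref{eq:smooth}. We have $|\nabla\lambda|=1/(\omega_er)$ and $|\nabla^2\lambda|\lesssim r^{-2}$, and $r$ varies by a factor $1+O(h/r)$ on the convex hull of $t$. Since $|t|^{1/2}|j_t|\le\|j\|_t$, we obtain
\[
|\Pi_h(j_t\lambda)|_t^2\le\Big\|\frac j{\omega_er}\Big\|_t^2+C\int_t\eps\,\frac{j^2}{\br^2}.
\]

Together, the three cases give $|y|_t\le A_t+C\sum_F\|\nabla g_F\|_t$, with numbers $A_t$ that satisfy
\[
\sum_{t\subset T}A_t^2\le\mathcal J_T^2+C\sum_F\bigg(\|g_F/\rho\|_T^2+\sum_e\int_{S_e}\eps\,\frac{g_F^2}{\br^2}\bigg)\le\mathcal J_T^2+CL\,\Xi_T^2 .
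\]
The last step uses \eqref{eq:w2} and \eqref{eq:w3}. Minkowski's inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
We start from a standard algebraic fact (see, e.g., \cite{MS}):
\begin{equation}\label{eq:alg}
\kappa\le\|\mathcal Q\|^2\doteq\max_{v\in\wt U\setminus\{0\}}\frac{\|\mathcal Qv\|^2}{\|v\|^2},\qquad\text{with equality if }U_0\ne\{0\}.
\end{equation}
Indeed, $\wh{\mathcal B}\wh{\mathcal A}=\mathcal Q\mathcal Q^*+P_0$, where $\mathcal Q^*$ is the adjoint in the energy inner product and $P_0$ is the orthogonal projection onto $U_0$. The range of $\mathcal Q$ lies in the orthogonal complement $U_0^\perp\subset\wh U$, so $\wh{\mathcal B}\wh{\mathcal A}$ is the identity on $U_0$. For $u\in U_0^\perp$ we have $\mathcal Qu=u$, and thus $\|u\|^2=(u,\mathcal Q^*u)\le\|u\|\|\mathcal Q^*u\|$. The eigenvalues on $U_0^\perp$ are therefore at least one, and the largest is $\|\mathcal Q\|^2$.

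\subsubsection*{The upper bound}
Let $v\in\wt U$. We apply Theorem~\ref{thm:hardy} to each $v_T$. As $\Gamma$ we take the union of the faces of $T$ in $\partial\Omega$ if there are any, and a coarse face of $T$ otherwise. This gives constants $c_T$, which vanish in the first case, and functions $u_T=E_Tv_T-c_T$. Write $b_T\doteq b_T(v_T)$. Then
\begin{equation}\label{eq:AB}
A^2+\frac14B^2\le\Big(1+\frac CL\Big)\|v\|^2,\quad\text{where}\quad A^2\doteq\gamma^2\sum_T\alpha_T\sum_e\Big\|\frac{u_T}r\Big\|_{S_e^h}^2,\quad B^2\doteq\sum_T\alpha_Tb_T^2 .
\end{equation}
If $T$ and $T'$ share a coarse face, then $u_T+c_T$ and $u_{T'}+c_{T'}$ have the same $\nu$-mean on it. So \eqref{eq:low} gives
\begin{equation}\label{eq:cc}
|c_T-c_{T'}|\lesssim b_T+b_{T'}.
\end{equation}
Since the subdomains are uniformly Lipschitz, we can extend each $u_T$ to $\mathbb R^d$ in such a way that $\|u_T\|_{H^1(\mathbb R^d)}\lesssim\|u_T\|_{H^1(T)}\lesssim|v_T|_T$ \cite[Chapter VI]{Stein}.

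\emph{Step 1: reduction to the wedges.} In each $T$, apply Proposition~\ref{prop:ext} to the functions
\[
g_F\doteq w_{T'F}\,(u_{T'}-u_T+c_{T'}-c_T),
\]
and call the result $y_T$. By \eqref{eq:wmin} and \eqref{eq:cc}, $\sum_T\alpha_T\Xi_T^2\lesssim\|v\|^2$. Define $y_T'\in U(T)$ by
\[
y_T'\doteq w_{T'F}\,\Pi_h\big[(v_{T'}-E_{T'}v_{T'})-(v_T-E_Tv_T)\big]\quad\text{on each coarse face }F,
\]
and by zero on all other faces. By \eqref{eq:crude}, \eqref{eq:rec} and \eqref{eq:wmin}, $\|y'\|\lesssim\|v\|$. On $F$, the function $v_T+y_T+y_T'$ equals $w_{TF}v_T+w_{T'F}v_{T'}$. The minimality of $\mathcal Qv$ and Minkowski's inequality now give
\begin{equation}\label{eq:QJ}
\|\mathcal Qv\|\le\|v+y+y'\|\le\big(\mathcal J^2+CL\|v\|^2\big)^{1/2}+C\|v\|,\qquad\mathcal J^2\doteq\sum_T\alpha_T\mathcal J_T^2 .
\end{equation}

\emph{Step 2: angular averaging.} Fix a ridge $e$, with subdomains $T_1,\dots,T_n$. For $r<R_e(z)$, let $m_i(r,z)$ be the mean of $u_{T_i}(r,\cdot,z)$ over the angular interval of $T_i$. There is one exception: if $e\subset\partial\Omega$, we set $m_1=m_n=0$. In that case $u_{T_1}$ vanishes on $\sigma_0$ and $u_{T_n}$ vanishes on $\sigma_n$. Thus $m(r,z)\in V_e$, and for almost every $(r,z)$ the function $u_{T_i}(r,\cdot,z)$ takes the value $m_i(r,z)$ somewhere on the circle. Integrating $\partial_\theta u_{T_i}$ around the full circle gives
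\begin{equation}\label{eq:ang}
\Big\|\frac{u_{T_i}-m_i}r\Big\|_{Z_e(1)}\lesssim\|\nabla u_{T_i}\|_{\mathbb R^d}\lesssim|v_{T_i}|_{T_i}.
\end{equation}

Consider the wedge of $T_i$. If $\sigma_i$ lies in a coarse face, then $\wh m_i-m_i=w_{T_{i+1}F_i}(m_{i+1}-m_i)$. Using \eqref{eq:ang}, \eqref{eq:cc}, \eqref{eq:wmin} and $\|1/r\|_{S_e^h}^2\lesssim L$, we obtain
\[
\alpha_i^{1/2}\Big\|\frac{g_+-(\wh m_i-m_i)}r\Big\|_{S_e^h}\lesssim\sum_{j\in\{i,i+1\}}\alpha_j^{1/2}\big(|v_{T_j}|_{T_j}+L^{1/2}b_{T_j}\big).
\]
If $\sigma_i\subset\partial\Omega$, the left-hand side is zero. The same argument applies to $g_--(\wh m_{i-1}-m_i)$. Subtracting, and summing over all wedges, we find
\[
\mathcal J\le\mathcal J_0+CL^{1/2}B+C\|v\|,\qquad\mathcal J_0^2\doteq\sum_e\iint_{h<r<R_e/2}\sum_i\frac{\alpha_i}{\omega_i}(\wh m_i-\wh m_{i-1})^2\,\frac{dr}r\,dz .
\]

\emph{Step 3: conclusion.} Apply \eqref{eq:mu} at each $(r,z)$, and use $\omega_im_i^2\le\int u_{T_i}^2\,d\theta$, the integral being over the angular interval of $T_i$. This gives $\mathcal J_0^2\le\mu\gamma^{-2}A^2$. By the Cauchy--Schwarz inequality in $\mathbb R^2$ and \eqref{eq:AB},
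\[
\mathcal J\le\big(\mu\gamma^{-2}+CL\big)^{1/2}\Big(1+\frac CL\Big)^{1/2}\|v\|+C\|v\| .
\]
Since $\gamma^{-2}=4L^2/\pi^2+O(L)$ and $\mu\lesssim1$, squaring yields $\mathcal J^2\le(4\mu L^2/\pi^2+CL)\|v\|^2$. Inserting this in \eqref{eq:QJ} and squaring again gives $\|\mathcal Q\|^2\le4\mu L^2/\pi^2+CL$. With \eqref{eq:alg}, this proves (i).

\subsubsection*{The lower bound}
It remains to prove the inequality in (iii), both for $d=3$ and for $d=2$ with $N=1$. Statement (ii) then follows from (i) and the case $N=1$. We may assume that $\mu>0$. Choose a ridge $e$ with $\mu_e=\mu$, and a maximiser $m\in V_e$ in \eqref{eq:mu} with $\sum_i\alpha_i\omega_im_i^2=1$.

If $d=2$, choose $R\simeq1$ such that the disc $\mathcal Z=\{r<3R\}$ lies in $Z_e(\frac12)$. If $d=3$, choose $R\simeq1/N$ such that $Z_e(\frac12)$ contains $nN+1$ disjoint cylinders $\mathcal Z=\{r<3R,\ |z-z_0|<3R\}$. In both cases
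\[
\ell\doteq\ln(R/h)=L-\ln N+O(1).
\]
If $R<4C_0h$, then $L-\ln N\le C$ and there is nothing to prove. We therefore assume that $R\ge4C_0h$. Then $\ell\ge1$, all cells have diameter at most $R/4$, and $U_0\ne\{0\}$. We rescale the lengths so that $R=1$. In the first three steps we work in one set $\mathcal Z$.

\emph{Step 1: a test function.} Set $\gamma_0\doteq\pi/(2\ell)$ and
\[
\varphi_0(r)\doteq\sin\big(\gamma_0\ln(1/\br)\big)\ \text{ for }r\le1,\qquad\varphi_0(r)\doteq0\ \text{ for }r>1 .
\]
Note that $0\le\varphi_0\le\gamma_0\ln(1/\br)$ for $r\le1$.

If $d=3$, let $\xi(z)$ be a translate of a fixed smooth function, supported in $|z-z_0|<1$ and with $\int\xi^2\,dz=1$. Put $\varphi\doteq\varphi_0\xi$.

If $d=2$, put $\xi\doteq1$ and $\varphi\doteq\varphi_0-\gamma_0\psi(r)q(\theta)$. Here $\psi\ge0$ is a fixed non-zero smooth function supported in $(1,2)$. The function $q$ is continuous, periodic and piecewise affine, and its values on the sides $\sigma_i\not\subset\partial\Omega$ are chosen so that $\int_{\sigma_i}\varphi\,d\nu=0$. Since $\int_0^1\varphi_0\,dr\le\gamma_0$, we have $|q|+|q'|\lesssim1$.

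In both cases, $|\nabla\varphi|\lesssim\gamma_0/\br$ everywhere and $|\nabla^2\varphi|\lesssim\gamma_0/r^2$ for $h<r<1$. Define $v\in U$ by $v_{T_i}\doteq m_i\Pi_h\varphi$, and by zero on the other subdomains. The boundary condition holds because $m\in V_e$. The cells on which $v$ is non-zero lie in $\mathcal Z$. If $d=2$, all means of $v$ on coarse faces vanish, so $v\in\wt U$.

\emph{Step 2: the energy of $v$.} By \eqref{eq:eps},
\begin{equation}\label{eq:epsZ}
\int_{T_i\cap\mathcal Z}\frac\eps{\br^2}\lesssim\int_0^3\frac h{\br^3}\,r\,dr\lesssim1 .
\end{equation}
For a cell contained in $\{r<1/2\}$, we have $|\Pi_h\varphi|_t^2\le\|\nabla\varphi\|_t^2+C\gamma_0^2\int_t\eps\br^{-2}$. This follows from \eqref{eq:smooth} for inner cells and from \eqref{eq:crude} for layer cells. The other cells lie in $\{r\ge1/4\}$, and by \eqref{eq:crude} they contribute $O(\gamma_0^2)$ in total. The substitution $s=\ln(1/r)$ gives
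\[
\|\nabla\varphi\|_{T_i}^2=\omega_i\gamma_0^2\int_0^\ell\cos^2(\gamma_0s)\,ds+O(\gamma_0^2)=\gamma_0^2\Big(\frac{\omega_i\ell}2+O(1)\Big),
\]
where the error accounts for $\varphi_0\xi'$ if $d=3$ and for the correction $\gamma_0\psi q$ if $d=2$. Hence
\begin{equation}\label{eq:ev}
\|v\|^2\le\gamma_0^2\Big(\frac\ell2+C\Big).
\end{equation}

\emph{Step 3: the energy after weighting.} The weighted average of $v$ on $\sigma_i$ is $\wh m_i\Pi_h\varphi$. We claim that every $y\in U$ that takes these values on the faces in $\sigma_i\cap\mathcal Z$, for all $i$, satisfies
\begin{equation}\label{eq:ey}
\sum_i\alpha_i\sum_{t\subset T_i\cap\mathcal Z}|y|_t^2\ge\frac{\mu\ell}2-C .
\end{equation}
Let $\zeta(r)$ be continuous, equal to $0$ for $r\le h$ and to $1$ for $r\ge2h$, and affine in between. The field $Y\doteq\zeta\varphi_0\xi\,\mathbf e_\theta/r$ is Lipschitz and divergence-free. It satisfies
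\[
\br|Y|+\br^2|\nabla Y|\lesssim1,\qquad\|Y\|_{T_i}^2\le\omega_i\int_0^\ell\sin^2(\gamma_0s)\,ds=\frac{\omega_i\ell}2 .
\]
Let $c_t$ be the mean of $y$ on $\partial t$. The contributions of the faces inside $T_i$ cancel, and $\int_{\partial t}Y\cdot\nn=0$. Thus
\[
\int_{\partial T_i}y\,Y\cdot\nn=\sum_{t\subset T_i\cap\mathcal Z}\int_{\partial t}(y-c_t)\,Y\cdot\nn .
\]
Each term on the right is at most $(\|Y\|_t+C\|\eps/\br\|_t)|y|_t$ in absolute value. On a layer cell this follows from \eqref{eq:stab}. On an inner cell, let $Y_t$ be the mean of $Y$. It contributes $|t|\,Y_t\cdot Gy$, which is bounded by $\|Y\|_t|y|_t$ thanks to Lemma~\ref{lem:cons}. The remainder $Y-Y_t=O(h/\br^2)$ is handled by \eqref{eq:stab}. The Cauchy--Schwarz inequality and \eqref{eq:epsZ} then give
\begin{equation}\label{eq:dual}
\Big(\int_{\partial T_i}y\,Y\cdot\nn\Big)^2\le\Big(\frac{\omega_i\ell}2+C\Big)\sum_{t\subset T_i\cap\mathcal Z}|y|_t^2 .
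\end{equation}

We now evaluate the flux. On each face, $\|\Pi_h\varphi-\varphi\|_f\lesssim h\gamma_0\|1/\br\|_f$. Therefore, on every side,
\[
\int_{\sigma_i}\Pi_h\varphi\;Y\cdot\mathbf e_\theta=\int_0^1\zeta\varphi_0^2\,\frac{dr}r+O\Big(\int_0^3\frac{h\gamma_0}{\br^2}\,dr\Big)=\frac\ell2+O(1).
\]
By \eqref{eq:mhat}, $\alpha_i^{1/2}(|\wh m_i|+|\wh m_{i-1}|)\lesssim1$. It follows that
\[
\alpha_i^{1/2}\int_{\partial T_i}y\,Y\cdot\nn=\alpha_i^{1/2}(\wh m_i-\wh m_{i-1})\frac\ell2+O(1).
\]
Inserting this in \eqref{eq:dual} yields
\[
\alpha_i\sum_{t\subset T_i\cap\mathcal Z}|y|_t^2\ge\frac{\alpha_i}{\omega_i}(\wh m_i-\wh m_{i-1})^2\,\frac\ell2-C,
\]
and summing over $i$ proves \eqref{eq:ey}.

\emph{Step 4: the constraints.} If $d=2$, we already have $v\in\wt U$, and \eqref{eq:ey} applies to $y=\mathcal Qv$.

If $d=3$, let $v^1,\dots,v^{nN+1}$ be the functions built in the disjoint cylinders. Their jumps are supported on at most $n$ coarse faces, so the condition $\sum_jx_jv^j\in\wt U$ consists of at most $nN$ homogeneous linear equations. Choose a solution with $\sum_jx_j^2=1$, and set $v\doteq\sum_jx_jv^j$. The $v^j$ live on disjoint sets of cells, so $v$ satisfies \eqref{eq:ev}. Applying \eqref{eq:ey} to $\mathcal Qv/x_j$ in each cylinder with $x_j\ne0$, and summing with weights $x_j^2$, gives $\|\mathcal Qv\|^2\ge\mu\ell/2-C$.

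In both cases, \eqref{eq:alg} yields
\[
\kappa=\|\mathcal Q\|^2\ge\frac{\mu\ell/2-C}{\gamma_0^2(\ell/2+C)}\ge\frac{4\mu}{\pi^2}\ell^2-C\ell .
\]
Since $\ell=L-\ln N+O(1)$, the proof is complete.\qed

\section{Application to discontinuous skeletal methods}\label{sec:appl}

\subsection{Discontinuous skeletal methods}
Before static condensation, a hybrid scheme has a symmetric local form $\underline a_t$ acting on pairs $\underline v=(v_t,v)$, where $v_t$ is a cell polynomial and $v\in U(t)$. Suppose that
\begin{equation}\label{eq:uncond}
\underline a_t(\underline v,\underline v)\simeq\|\nabla v_t\|_t^2+h^{-1}\|v-v_t\|_{\partial t}^2,\qquad
\underline a_t(\underline I_tp,\underline v)=\int_{\partial t}v\,\nabla p\cdot\nn\quad\forall p\in\mathbb P_1(t),
\end{equation}
where $\underline I_t$ is the $L^2$-projection on the cell and on its faces. Minimising the first relation over $v_t$ gives \eqref{eq:stab}, by the trace and Poincar\'e--Wirtinger inequalities. The second relation shows that $\underline I_tp$ is orthogonal to all cell unknowns. It is thus the minimiser with face values $\Pi_hp$, and \eqref{eq:cons} follows.

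\begin{itemize}
\item \textbf{HHO and mixed-order HHO.} The first relation in \eqref{eq:uncond} is the local stability of these methods. The second follows from the definition of the potential reconstruction, because this reconstruction reproduces affine functions and the stabilisation vanishes on their interpolates. See \cite[Sections 2.1 and 5.1]{DD}.

\item \textbf{HDG+, and HDG with $k\ge1$.} The cell degree is $k+1$ and $k$, respectively. The form is $\underline a_t(\underline v,\underline v)=\|\mathbf q\|_t^2+\tau_t\|\Pi_hv_t-v\|_{\partial t}^2$, where $\mathbf q\in\mathbb P_k(t)^d$ is defined by
\[
\int_t(\mathbf q-\nabla v_t)\cdot\mathbf p=\int_{\partial t}(v-\Pi_hv_t)\,\mathbf p\cdot\nn\qquad\forall\mathbf p\in\mathbb P_k(t)^d .
\]
For $\underline v=\underline I_tp$ we have $\mathbf q=\nabla p$ and no penalty term, which gives the second relation in \eqref{eq:uncond}. For $\tau_t\simeq h^{-1}$, the first follows from $\|\mathbf q-\nabla v_t\|_t\lesssim h^{-1/2}\|v-\Pi_hv_t\|_{\partial t}$ and $\|v_t-\Pi_hv_t\|_{\partial t}\lesssim h^{1/2}\|\nabla v_t\|_t$.

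On matching simplicial meshes, \eqref{eq:stab} holds for all $0<\tau_t\lesssim h^{-1}$. Indeed, let $c$ be the mean of $v$ on $\partial t$. The upper bound follows by taking $v_t=c$. For the lower bound, take for $\mathbf p$ a divergence-free Raviart--Thomas field with $\mathbf p\cdot\nn=v-c$ and $\|\mathbf p\|_t\lesssim h^{1/2}\|v-c\|_{\partial t}$. It lies in $\mathbb P_k(t)^d$, and $\int_t\mathbf q\cdot\mathbf p=\|v-c\|_{\partial t}^2$.
\end{itemize}
In the setting of Theorem~\ref{thm:main}(ii), all these methods therefore have the same leading term, for every fixed degree.

\subsection{Constant coefficients}

\begin{corollary}[Optimal weights and angles]\label{cor:const}
Let $\alpha$ be constant and let $e$ be an interior junction of $n\ge3$ subdomains. Denote by $\mu_e^\circ$ the value of $\mu_e$ for the weights $1/2$. Then
\[
\mu_e^\circ=\frac\pi{2\omega_1\omega_2\omega_3}\ \text{ if }n=3,\qquad
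\mu_e^\circ=\frac{n^2}{4\pi^2}\max_{1\le j\le n}\sin^2\frac{2\pi j}n\ \text{ if all angles are equal}.
\]
For all weights satisfying Assumption~\ref{as:w}, we have $\mu_e\ge\mu_e^\circ\ge27/(16\pi^2)$. The last inequality is an equality only for three angles equal to $2\pi/3$.
\end{corollary}

\begin{proof}
We have $\mu_e=\|K\|^2$, where the matrix $K$ maps $(\omega_i^{1/2}m_i)_i$ to $(\omega_i^{-1/2}(\wh m_i-\wh m_{i-1}))_i$. Its off-diagonal entries vanish, except for
\[
K_{i,i+1}=\frac{w_{T_{i+1}F_i}}{\sqrt{\omega_i\omega_{i+1}}},\qquad K_{i+1,i}=-\frac{w_{T_iF_i}}{\sqrt{\omega_i\omega_{i+1}}}.
\]
The skew-symmetric part $K^\circ$ of $K$ thus has the entries $\pm(4\omega_i\omega_{i+1})^{-1/2}$, whatever the weights. For the weights $1/2$, we have $K=K^\circ$. Hence $\mu_e\ge\|K^\circ\|^2=\mu_e^\circ$.

For equal angles, $K^\circ$ is circulant, and the moduli of its eigenvalues are $\frac n{2\pi}|\sin(2\pi j/n)|$. For $n=3$,
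\[
\|K^\circ\|^2=\frac14\sum_i\frac1{\omega_i\omega_{i+1}}=\frac\pi{2\omega_1\omega_2\omega_3}\ge\frac{27}{16\pi^2}
\]
by the arithmetic--geometric mean inequality, with equality only for equal angles. For $n\ge4$, the Frobenius norm and the same inequality give
\[
\|K^\circ\|^2\ge\frac1{2n}\sum_i\frac1{\omega_i\omega_{i+1}}\ge\frac{n^2}{8\pi^2}\ge\frac2{\pi^2}>\frac{27}{16\pi^2}.\qedhere
\]
\end{proof}

Table~\ref{tab} lists the resulting constants for three common partitions.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\toprule
Partition&Angles at a junction&$\mu$&$\lim\kappa/\ln^2(H/h)$\\
\midrule
Cartesian, $d=2$ or $3$&$\pi/2,\ \pi/2,\ \pi/2,\ \pi/2$&$4/\pi^2$&$16/\pi^4\approx0.164$\\
Brick wall, $d=2$&$\pi/2,\ \pi/2,\ \pi$&$2/\pi^2$&$8/\pi^4\approx0.082$\\
Honeycomb, $d=2$&$2\pi/3,\ 2\pi/3,\ 2\pi/3$&$27/(16\pi^2)$&$27/(4\pi^4)\approx0.069$\\
\bottomrule
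\end{tabular}
\medskip
\caption{Limits as $H/h\to\infty$ given by Theorem~\ref{thm:main}(ii), for a constant coefficient and weights $1/2$. The partition is assumed to have at least one interior junction and no junction contained in $\partial\Omega$.}\label{tab}
\end{table}

\begin{remark}[Schemes without linear consistency]
Suppose that a scheme only satisfies the subdomainwise norm equivalence assumed in \cite{BDMT}. Its condensed subdomain energies are then equivalent to those of HHO. Since $\mathcal Qv$ is defined by energy minimisation, the two values of $\|\mathcal Q\|^2$ are comparable. Let Assumptions~\ref{as:mesh} and~\ref{as:sub} hold, with a constant coefficient, mean value constraints only, and at least one interior junction. Then $\kappa\simeq L^2$ for such a scheme. In this setting we thus recover the bound of \cite{BDMT}, together with a lower bound of the same order.
\end{remark}

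\subsection{Piecewise discontinuous coefficients}

\begin{corollary}[Worst case over all coefficients]
Let the hypotheses of Theorem~\ref{thm:main} hold with $w_{TF}=\alpha_T/(\alpha_T+\alpha_{T'})$. Suppose that the partition has a junction, and let $\omega_*$ be the smallest angle at a junction. Then, for all positive coefficients $(\alpha_T)_T$,
\[
\kappa\le\Big(\frac{2L}{\pi\omega_*}\Big)^2+CL .
\]
If $\omega_*$ is attained at an interior junction and every $\Lambda_F$ consists of the mean value alone, then the supremum of $\kappa$ over all coefficients is $(2L/(\pi\omega_*))^2+O(L)$.
\end{corollary}

\begin{proof}
With these weights, expanding the squares shows that, on each side $\sigma_i\not\subset\partial\Omega$,
\[
\alpha_i(2\wh m_i-m_i)^2+\alpha_{i+1}(2\wh m_i-m_{i+1})^2=\alpha_im_i^2+\alpha_{i+1}m_{i+1}^2 .
\]
Moreover, $(\wh m_i-\wh m_{i-1})^2\le\frac12(2\wh m_i-m_i)^2+\frac12(2\wh m_{i-1}-m_i)^2$, and the terms that correspond to sides in $\partial\Omega$ vanish for $m\in V_e$. Summing gives $\sum_i\alpha_i(\wh m_i-\wh m_{i-1})^2\le\sum_i\alpha_im_i^2$. Hence $\mu\le\omega_*^{-2}$, and Theorem~\ref{thm:main}(i) gives the first claim.

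Now let $\omega_i=\omega_*$ at an interior junction, and let $m$ be the $i$-th unit vector. Since $n\ge3$, the subdomains $T_{i-1}$ and $T_{i+1}$ are distinct. We may therefore let $\alpha_{i+1}/\alpha_i\to0$ and $\alpha_{i-1}/\alpha_i\to\infty$. Then $\wh m_i-\wh m_{i-1}\to1$, so the supremum of $\mu$ over all coefficients is $\omega_*^{-2}$. The second claim follows from Theorem~\ref{thm:main}(ii), whose remainder is uniform in the coefficients.
\end{proof}

On Cartesian partitions, this corollary gives $\kappa\le16L^2/\pi^4+CL$ for all subdomainwise constant coefficients. With these weights, coefficient jumps therefore never raise the leading constant above its value for a constant coefficient.

\begin{thebibliography}{99}
\bibitem{BDMT} S.~Badia, J.~Droniou, J.~Manyer and J.~Tushar, \emph{Analysis of BDDC preconditioners for non-conforming polytopal hybrid discretisation methods}, arXiv:2506.11956 (2025).
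\bibitem{BDT} S.~Badia, J.~Droniou and J.~Tushar, \emph{A discrete trace theory for non-conforming polytopal hybrid discretisation methods}, Found. Comput. Math. (2025), doi:10.1007/s10208-025-09734-6.
\bibitem{BH} S.~C. Brenner and Q.~He, \emph{Lower bounds for three-dimensional nonoverlapping domain decomposition algorithms}, Numer. Math. 93 (2003), 445--470.
\bibitem{BS} S.~C. Brenner and L.-Y. Sung, \emph{Lower bounds for nonoverlapping domain decomposition preconditioners in two dimensions}, Math. Comp. 69 (2000), 1319--1339.
\bibitem{BHM} J.~Brown, Y.~He and S.~MacLachlan, \emph{Local Fourier analysis of Balancing Domain Decomposition by Constraints algorithms}, SIAM J. Sci. Comput. 41 (2019); arXiv:2108.01841.
\bibitem{CG} B.~Chaudet-Dumas and M.~J. Gander, \emph{Cross-points in the Neumann-Neumann method}, arXiv:2302.13802 (2023).
\bibitem{CGL} B.~Cockburn, J.~Gopalakrishnan and R.~Lazarov, \emph{Unified hybridization of discontinuous Galerkin, mixed, and continuous Galerkin methods for second order elliptic problems}, SIAM J. Numer. Anal. 47 (2009), 1319--1365.
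\bibitem{CMW} L.~C. Cowsar, J.~Mandel and M.~F. Wheeler, \emph{Balancing domain decomposition for mixed finite elements}, Math. Comp. 64 (1995), 989--1015.
\bibitem{DFIMPZ} F.~Della Pietra, G.~Fantuzzi, L.~I. Ignat, A.~L. Masiello, G.~Paoli and E.~Zuazua, \emph{Finite element approximation of the Hardy constant}, arXiv:2308.01580 (2023).
\bibitem{DD} D.~A. Di Pietro and J.~Droniou, \emph{The Hybrid High-Order Method for Polytopal Meshes}, Springer, 2020.
\bibitem{Doh} C.~R. Dohrmann, \emph{A preconditioner for substructuring based on constrained energy minimization}, SIAM J. Sci. Comput. 25 (2003), 246--258.
\bibitem{DS} S.~Du and F.-J. Sayas, \emph{A note on devising HDG+ projections on polyhedral elements}, Math. Comp. 90 (2021), 65--79.
\bibitem{EZ} A.~Ern and P.~Zanotti, \emph{A quasi-optimal variant of the hybrid high-order method for elliptic partial differential equations with $H^{-1}$ loads}, IMA J. Numer. Anal. 40 (2020), 2163--2188.
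\bibitem{FETI} C.~Farhat, M.~Lesoinne, P.~Le Tallec, K.~Pierson and D.~Rixen, \emph{FETI-DP: a dual-primal unified FETI method. Part I}, Internat. J. Numer. Methods Engrg. 50 (2001), 1523--1544.
\bibitem{MD} J.~Mandel and C.~R. Dohrmann, \emph{Convergence of a balancing domain decomposition by constraints and energy minimization}, Numer. Linear Algebra Appl. 10 (2003), 639--659.
\bibitem{MS} J.~Mandel and B.~Soused\'ik, \emph{BDDC and FETI-DP under minimalist assumptions}, Computing 81 (2007), 269--280.
\bibitem{Stein} E.~M. Stein, \emph{Singular Integrals and Differentiability Properties of Functions}, Princeton University Press, 1970.
\bibitem{TW} A.~Toselli and O.~Widlund, \emph{Domain Decomposition Methods: Algorithms and Theory}, Springer, 2005.
\bibitem{TuW} X.~Tu and B.~Wang, \emph{A BDDC algorithm for second-order elliptic problems with hybridizable discontinuous Galerkin discretizations}, Electron. Trans. Numer. Anal. 45 (2016), 354--370.
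\end{thebibliography}

\end{document}
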